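\documentclass[12pt,oneside,reqno]{amsart}

\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\begin{document}

\title{A sharp decay theorem for isotropic random fields on the lattice and for their extremograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study random fields on $\ZZ^d$ whose variogram, covariance or extremogram is a function of a rational polyhedral norm $N$ of the lag. For the maximum norm, this is the assumption behind the iso-extremogram. If the dual unit ball is a zonotope, variograms may grow linearly and correlations may decay arbitrarily slowly. In every other case, we prove that isotropic variograms grow at most like $\log N$ when $d=3$, and are periodic up to an error $O(N^{3-d})$ when $d\geq4$. Both rates are attained for every such norm. As an application, for the maximum norm and $d\ge4$, clusters of extremes of zero density have dimension at most three, and we construct a mixing max-stable field for which the dimension is exactly three. We deduce a sharp law of large numbers for exceedances and, for ergodic max-stable fields, a central limit theorem for the iso-extremogram estimator with no mixing assumption.
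\end{abstract}

\maketitle

\section{Introduction}
Large values of a random field are rare, so any estimate of their dependence has to pool information. A common device is isotropy, under which lags of equal length are treated alike. The extremogram of Davis and Mikosch \cite{DM} was studied for random fields in \cite{CDG,BK} under mixing conditions. G\'omez-Garc\'ia \cite{GG}, in extending the cluster functionals of \cite{DR} to random fields, pooled the spatial lags that have the same maximum norm, and called the result the {\it iso-extremogram}. He showed that its estimator is asymptotically Gaussian under several assumptions, among them an isotropy condition (I) and the convergence to zero of a dependence coefficient $T_n$. The details are given there for two spatial dimensions.

This raises two questions: which dependence structures are compatible with (I), and when does $T_n$ tend to zero? We will see that the answer to the first changes in dimension three. From dimension four on, isotropy by itself imposes a rate of decay, which can be used to answer the second.

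\medskip

To be specific, let $P\subset\RR^d$ be a $d$-dimensional convex polytope with $P=-P$ and with vertices in $\ZZ^d$. For a face $G$ of $P$ write $H_G(x)=\max_{v\in G}\ip{v}{x}$, and consider the norm
$$N(x):=\max_{v\in P}\ip{v}{x}.$$
Every norm whose unit ball is a rational polytope is a multiple of such an $N$. The cross-polytope gives $\|\cdot\|_\infty$ and the cube gives $\|\cdot\|_1$. Recall that $P$ is a \textbf{zonotope} if it is a sum of segments. The cube always is one, whereas the cross-polytope is one only for $d\le2$.

A \textbf{covariance} is a real positive definite function $K$ on the lattice. A \textbf{variogram} is a function $\gamma$ such that $\gamma(s-t)=\EE(W_s-W_t)^2$ for some real random field $W$. If $K$ is a covariance, then $K(0)-K$ is a variogram. A function of $s$ is \textbf{isotropic} if it depends only on $N(s)$.

\medskip

Our main result, Theorem \ref{main}, is a dichotomy. If $P$ is a zonotope, then $N$ itself is a variogram. If it is not, then every isotropic variogram on $\ZZ^d$ satisfies
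\begin{equation}\label{intro}
\gamma(s)=O(\log N(s))\quad (d=3),\qquad \gamma(s)=\pi(s)+O\big(N(s)^{3-d}\big)\quad(d\geq4),
\end{equation}
with $\pi$ periodic. No regularity, monotonicity or mixing is assumed, the constants depend only on $P$ and on the values of $\gamma$ at the unit vectors, and both rates are attained.

For the maximum norm and $d\ge4$, it follows that an iso-extremogram which tends to zero is $O(h^{3-d})$ at distance $h$. An extreme value then has on average $O(h^3)$ other extreme values within distance $h$, however large $d$ may be. Theorem \ref{flats} shows that the exponent three is exact, by means of a max-stable field whose largest clusters lie along random three-dimensional flats.

\medskip

The closest earlier results concern $\RR^d$ and go back to a problem of Schoenberg \cite{Sch}. Misiewicz \cite{Mis} proved that, for $d\geq3$, every continuous positive definite function of $\|x\|_\infty$ is constant; see \cite{K11} for a necessary condition for general norms and for further history. The exponent $d-3$ appears in Koldobsky's theorem \cite{K99} that, for $0<p<d$, the distribution $\|x\|_\infty^{-p}$ is positive definite if and only if $p\ge d-3$. The idea of integrating a second derivative over a hyperplane comes from \cite{K98,KL}, and Lemma \ref{cube} below is a discrete form of it.

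These results do not decide the lattice problem. On $\ZZ^d$ there are always non-constant isotropic covariances, since any summable isotropic function becomes one when its value at the origin is raised. Moreover, one cannot average over dilations to reduce to smooth or homogeneous functions, and arithmetic oscillations do occur. On the side of extremes, the general realization problem for extremograms is studied in \cite{FSS}. To our knowledge, neither (\ref{intro}) nor its sharpness has appeared in the literature. We determine the extremal rates only, and do not describe the whole cone of isotropic covariances.

\medskip

Two sections follow. Section \ref{Res} contains the lemmas and the decay theorem. Section \ref{appli} applies them to the iso-extremogram, constructs the field with three-dimensional clusters and derives the limit theorems.

\section{Results}\label{Res}
We write $|\cdot|$ for the Euclidean norm and $e_1,\ldots,e_d$ for the canonical basis. The constants $c,C>0$ and those implied by $\lesssim$ depend only on $P$ and on auxiliary choices made from $P$. The geometric assumption is the following.
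\begin{itemize}
\item[\textbf{(Asym)}] Some two-dimensional face $F$ of $P$ has no center of symmetry.
\end{itemize}
It holds if and only if $P$ is not a zonotope \cite[Theorem 3.5.2]{Schn}, and it forces $d\ge3$.

\medskip

We test positive definiteness by averaging over boxes. For $R\in\NN$, let $\xi_R$ be the difference of two independent uniform variables on $\{0,\ldots,R-1\}$. Given a lattice $\Lambda$ with basis $b_1,\ldots,b_k$, put $\zeta_R=\sum_i\xi_R^{(i)}b_i$, with independent copies of $\xi_R$. The mass function $p_R$ of $\zeta_R$ is supported in $|x|\lesssim R$ and satisfies
$$p_R(x)\le R^{-k},\qquad |p_R(x+z)-p_R(x)|\lesssim R^{-k-1}|z|\qquad(x,z\in\Lambda).$$
Let $u$ be a finitely supported real function, with autocorrelation $\alpha(y)=\sum_xu(x)u(x+y)$. If $K$ is a covariance, then so is $z\mapsto\EE(\alpha*K)(z+\zeta_R)$. Hence
\begin{equation}\label{pos}
|\EE(\alpha*K)(z+\zeta_R)|\le\EE(\alpha*K)(\zeta_R)\qquad\text{for every lattice point }z.
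\end{equation}
We also use the following consequence of dominated convergence. If the spectral measure of $K$ has no atoms, then the averages of $K$ over translated boxes of a full-rank sublattice tend to zero as all sides tend to infinity, uniformly in the translation.

Now let $E\ne\{0\}$ be the span of $\Lambda$. Let $Z$ be the union of the hyperplanes $E\cap(v-v')^\perp$ of $E$, over all vertices $v,v'$ of $P$ with $v-v'\notin E^\perp$. The components of $E\setminus Z$ are finitely many open convex cones, which we call the \textbf{cells} of $E$. On a cell $\sigma$, each form $\ip{v-v'}{\cdot}$ either vanishes identically, or has constant sign and modulus at least $c\dist(\cdot,Z)$. Therefore all points of $\sigma$ expose the same face $G_\sigma$ of $P$, the directions of $G_\sigma$ are orthogonal to $E$, and
\begin{equation}\label{cell}
N(x+y)=N(x)+H_{G_\sigma}(y)\qquad\text{for }x\in\sigma,\ y\in\RR^d,\ |y|\le c\dist(x,Z).
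\end{equation}
The function $H_{G_\sigma}$ is linear on $E$ and equals $N$ on $\sigma$.

\begin{lem}[Summation by parts]\label{parts}
Fix $C_0\geq1$ and let $1\le\ell\le R$. Let $\kappa$ be a function on $\Lambda$. Suppose that for each cell $\sigma$ there are a function $\varphi_\sigma$ on $\Lambda$ and a vector $z_\sigma\in\Lambda$, with $|z_\sigma|\le C_0\ell$, such that
$$\kappa(x)=\varphi_\sigma(x+z_\sigma)-\varphi_\sigma(x)\qquad\text{for }x\in\sigma\cap\Lambda,\ \dist(x,Z)>C_0\ell.$$
If $|\kappa|\le\omega$ and $|\varphi_\sigma|\le\omega$ for all $\sigma$, then
$$|\EE\kappa(\zeta_R)|\lesssim R^{-k}\sum_{x\in\Lambda,\ |x|\le CR}\Big(\frac{\ell}{R}+\1_{\{\dist(x,Z)\le2C_0\ell\}}\Big)\omega(x).$$
Moreover, the sum of the weights in parentheses over any ball of radius $J$, with $1\le J\lesssim R$, is $O(\ell J^{k-1})$.
\end{lem}
\begin{proof}
Put $\sigma'=\{x\in\sigma\cap\Lambda:\dist(x,Z)>C_0\ell\}$. The points that lie in no $\sigma'$ are covered by the indicator term. The contribution of $\sigma'$ equals
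$$\sum_{x\in\Lambda}\big[p_R(x-z_\sigma)\1_{\sigma'}(x-z_\sigma)-p_R(x)\1_{\sigma'}(x)\big]\varphi_\sigma(x).$$
The bracket is always $O(R^{-k})$. If $\dist(x,Z)>2C_0\ell$, the two indicators agree and the bracket is $O(\ell R^{-k-1})$. Finally, a ball of radius $J$ contains $O(J^k)$ points of $\Lambda$, of which $O(\ell J^{k-1})$ are within $2C_0\ell$ of $Z$.
\end{proof}

The next lemma is where (Asym) enters. It provides a filter that cancels to first order on the right of (\ref{pos}), but not on the left.

\begin{lem}[A filter for an asymmetric face]\label{filter}
Assume (Asym), and let $\Pi$ be the linear plane parallel to $F$. There are $a\in\ZZ^d$ and a finitely supported $u$ on $\ZZ^d$ whose autocorrelation satisfies
$$\sum_y\alpha(y)=0,\qquad\sum_y\alpha(y)H_G(y)=0,\qquad\sum_y\alpha(y)H_F(a+y)\neq0,$$
the second identity holding for every face $G$ of $P$ whose directions lie in $\Pi$.
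\end{lem}
\begin{proof}
For each edge vector $e$ of $P$ lying in $\Pi$, choose $b_e\in\Pi\cap\ZZ^d\setminus\{0\}$ orthogonal to $e$. Let $u$ be the convolution of all the functions $\delta_0-\delta_{b_e}$. Then $\alpha$ is even and non-zero, and convolution with $\alpha$ annihilates every function or measure that is invariant under some $b_e$. This applies to constants and to $y\mapsto|\ip{e}{y}|$. For $G$ as in the statement, the width $H_G(y)+H_G(-y)$ is a linear combination of the latter functions. The two identities follow.

Suppose that $\alpha*H_F$ vanishes on $\Pi$. The Laplacian of $H_F$ on $\Pi$ is $\sum_n\lambda(n)L_n$. Here $L_n$ is length measure on the ray $\RR_+n$, and $\lambda(n)$ is the length of the edge of $F$ with outer unit normal $n$, or zero if there is no such edge. Length measures on non-parallel lines are mutually singular, so
$$\alpha*\big(\lambda(n)L_n+\lambda(-n)L_{-n}\big)=0$$
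for every edge normal $n$. Since $n$ is parallel to some $b_e$, also $\alpha*(L_n+L_{-n})=0$. Hence $(\lambda(n)-\lambda(-n))\,\alpha*L_n=0$. The derivative of $\alpha*L_n$ in the direction $n$ is the non-zero measure $\alpha$. Thus $\lambda(n)=\lambda(-n)$ for all $n$, and $F$ is centrally symmetric, which is a contradiction.

By continuity, $\alpha*H_F(a)\ne0$ at some rational $a\in\Pi$. It remains to multiply $a$ and all the $b_e$ by a common denominator of the coordinates of $a$.
\end{proof}

\begin{lem}[The atomic part]\label{atoms}
Let $d\geq2$ and let $K=f\circ N$ be a covariance on $\ZZ^d$. Write $K=K_0+K_1$, where $K_1$ is the Fourier transform of the atomic part of the spectral measure. Then $K_0$ and $K_1$ are isotropic, and $K_1$ is $q_0\ZZ^d$-periodic for an integer $q_0$ depending only on $P$.
\end{lem}
\begin{proof}
For a vertex $v$, consider the full-dimensional cone $\mathcal{C}_v=\{x:N(x)=\ip{v}{x}\}$, and let $z\in v^\perp\cap\ZZ^d$. The spectral mass at $\theta$ is the limit of the averages of $K(s)e^{-\im\ip{\theta}{s}}$ over any cubes $B$ with sides tending to infinity. Choose them so that $B$ and $B+z$ lie in $\mathcal{C}_v$. Then $K(s+z)=K(s)$ on $B$, so the mass vanishes unless $e^{\im\ip{\theta}{z}}=1$. Thus $K_1$ is invariant under each group $v^\perp\cap\ZZ^d$. These groups generate a subgroup of finite index, which contains some $q_0\ZZ^d$.

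Choose points $y_v\in q_0\ZZ^d$ interior to $\mathcal{C}_v$, all with the same norm $q_1$. For $s\in\mathcal{C}_v\cap\ZZ^d$, average $K$ over the points $s+jy_v+x$, where $n^2\le j<n^2+n$ and $x$ runs through a box of side $n$ in $v^\perp\cap\ZZ^d$ containing $0$. For large $n$ these points lie in $\mathcal{C}_v$. The function $K_1$ is constant on them, and the average of $K_0$ tends to zero. Hence
$$K_1(s)=\lim_{n\to\infty}\frac1n\sum_{j=n^2}^{n^2+n-1}f(N(s)+jq_1),$$
which depends only on $N(s)$.
\end{proof}

Under (Asym), fix a vertex $v$ of $F$. Choose rational vectors $x_F$ and $x_v$ in the relative interiors of the normal cones of $F$ and $v$, with $N(x_F)=N(x_v)=1$. Then
\begin{equation}\label{base}
N(hx_F+y)=h+H_F(y),\qquad N(hx_v+y)=h+\ip{v}{y}\qquad\text{for }|y|\le ch.
\end{equation}
Let $m$ be a common denominator of the coordinates of $x_F$ and $x_v$. It is convenient to state the main estimate on the rescaled lattice $m^{-1}\ZZ^d$, which contains both vectors.

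\begin{lem}[Main estimate]\label{est}
Assume (Asym). Let $K=f\circ N$ be a covariance on $m^{-1}\ZZ^d$ with $K(0)-K(e_i/m)\le1$ for all $i$.
\begin{enumerate}
\item[(i)] If $d=3$, then $|f(h')-f(h)|\lesssim1$ for all integers $1\le h\le h'\le2h$.
\item[(ii)] If $d\ge4$ and the spectral measure has no atoms, then $|f(h)|\lesssim(1+h)^{3-d}$ for all integers $h\geq0$.
\end{enumerate}
\end{lem}
\begin{proof}
The function $\sqrt{K(0)-K}$ is subadditive, so
\begin{equation}\label{apriori}
0\le f(0)-f(h)\lesssim h^2.
\end{equation}
Fix $T\ge1$ and put $w(t)=\min(t,T)^{d-3}$ for $t\ge1$. This weight is non-decreasing, and $w(\lambda t)\le\lambda^{d-3}w(t)$ for $\lambda\ge1$. Since $f$ is bounded, the number
$$M:=1+\sup\big\{w(h)|f(h')-f(h)|:\ h,h'\in\NN,\ h\le h'\le2h\big\}$$
is finite. We will show that $M\lesssim1$, uniformly in $T$.

\medskip
{\it Step 1: regularity along a progression.} Take $\Lambda_1=v^\perp\cap\ZZ^d$, of rank $d-1$. In each cell $\sigma$ of $v^\perp$ choose $x_\sigma\in\Lambda_1$, and put $q=m\prod_\sigma N(x_\sigma)$. We claim that
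\begin{equation}\label{holder}
|f(h+\ell)-f(h)|\lesssim\frac{M}{w(h)}\Big(\frac{\ell}{h}\Big)^{1/2}\qquad\text{for }h\in\NN,\ \ell\in q\NN,\ \ell\le h.
\end{equation}

Let $\ell\in q\NN$, $R\ge\ell$ and $y=\pm\ell x_v$. Then $y\in(\ell/m)\ZZ^d$, so
$$z_\sigma:=\frac{H_{G_\sigma}(y)}{N(x_\sigma)}\,x_\sigma$$
belongs to $\Lambda_1$, and $H_{G_\sigma}(z_\sigma)=H_{G_\sigma}(y)$. By (\ref{cell}), $K(x+y)=K(x+z_\sigma)$ for $x\in\sigma\cap\Lambda_1$ with $\dist(x,Z)>C_0\ell$. Thus Lemma \ref{parts} applies with
$$\kappa(x)=K(x+y)-K(x),\quad\varphi_\sigma=K-f(R),\quad\omega(x)=|K(x)-f(R)|+|K(x+y)-f(R)|.$$
Adding the oscillations of $f$ over the dyadic scales between $N(x)$ and $R$, and using (\ref{apriori}) at the origin, we get
$$|K(x)-f(R)|\lesssim\frac{M}{w(R)}\Big(\frac{R}{1+|x|}\Big)^{d-5/2}\qquad\text{for }x\in\ZZ^d,\ |x|\lesssim R.$$
We split the sum in Lemma \ref{parts} into dyadic shells around $0$ and around $-y$. Here and below, $J$ runs through $1,2,4,\ldots$. This gives
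$$|\EE\kappa(\zeta_R)|\lesssim\frac{MR^{1-d}}{w(R)}\sum_{J\lesssim R}\ell J^{d-2}\Big(\frac RJ\Big)^{d-5/2}\lesssim\frac{M\ell}{R\,w(R)}.$$

Now use (\ref{pos}) with $u=\delta_0-\delta_{\ell x_v}$, $z=(h+\ell)x_v$ and $R=\lfloor c_1h\rfloor$, where $c_1\le1/2$ is small enough for (\ref{base}) to apply. We obtain
$$|f(h+2\ell)-2f(h+\ell)+f(h)|\lesssim\frac{M\ell}{h\,w(h)}\qquad\text{for }\ell\le c_1h.$$
So the quotient $(f(h+\ell)-f(h))/\ell$ changes by $O(M/(hw(h)))$ when $\ell\le c_1h$ is doubled. For $c_1h<\ell\le h$ it is itself of that order, by the definition of $M$. Hence it is $O(M\log(2h/\ell)/(hw(h)))$ for all $\ell\le h$ in $q\NN$, which implies (\ref{holder}).

\medskip
{\it Step 2: increments of local averages.} Take $\Lambda_2=\Pi^\perp\cap q\ZZ^d$, of rank $d-2$. The form $\ip{v}{\cdot}$ does not vanish on $\Pi^\perp$, which contains $x_F$. We may therefore choose the basis of $\Lambda_2$ so that $\ip{v}{b_1}=Q\in q\NN$ and $\ip{v}{b_i}=0$ for $i\geq2$. From now on $\sigma$ denotes a cell of $\Pi^\perp$, and $x_\sigma$ a chosen point of $\sigma\cap\Lambda_2$. Take $\alpha$ and $a$ from Lemma \ref{filter}. After a dilation, the coordinates of $a$ and of all points in the support of $\alpha$ are divisible by $Q$ and by every $N(x_\sigma)$.

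Put $\kappa=\alpha*K$ and
$$\Omega(t)=\min\big\{t^2,\ Mt^{-1/2}/w(t)\big\}.$$
Any fixed linear combination of the values $K(x+y)$, with $y\in q\ZZ^d$ and coefficients of sum zero, is $O(\Omega(1+|x|))$ for $x\in\Lambda_2$. Indeed, all the norms involved are multiples of $q$ within $O(1)$ of $N(x)$, so (\ref{apriori}) and (\ref{holder}) apply. In particular, this bounds $\kappa$.

By Lemma \ref{filter}, the Laurent polynomial $\sum_y\alpha(y)\theta^{H_{G_\sigma}(y)/N(x_\sigma)}$ vanishes at least to second order at $\theta=1$. It therefore equals $(\theta-1)\sum_j\alpha_{\sigma,j}\theta^j$, with $\sum_j\alpha_{\sigma,j}=0$. The function
$$\varphi_\sigma(x)=\sum_j\alpha_{\sigma,j}K(x+jx_\sigma)$$
is then $O(\Omega(1+|x|))$ as well. By (\ref{cell}), $\kappa(x)=\varphi_\sigma(x+x_\sigma)-\varphi_\sigma(x)$ for $x\in\sigma\cap\Lambda_2$ with $\dist(x,Z)>C_0$. Lemma \ref{parts}, with $\ell=1$, yields
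$$\EE\kappa(\zeta_R)\lesssim R^{2-d}S(R),\qquad S(R):=\sum_{J\le R}J^{d-3}\Omega(J).$$

On the other hand, $\sum_y\alpha(y)\theta^{H_F(a+y)/Q}$ has a simple zero at $\theta=1$. Write it as $\lambda(\theta-1)\sum_j\beta_j\theta^j$, with $\lambda\neq0$ and $\sum_j\beta_j=1$. For integers $h\ge C_1R$, where $C_1$ is a large multiple of $Q$, define
$$f_R(h)=\sum_j\beta_j\,\EE f(h+Qj+Q\xi_R).$$
For $x\in\Pi^\perp$ we have $H_F(x+y)=\ip{v}{x}+H_F(y)$. So (\ref{base}) gives
$$\EE\kappa(hx_F+a+\zeta_R)=\lambda\big(f_R(h+Q)-f_R(h)\big).$$
From (\ref{pos}) and (\ref{holder}) respectively, we conclude that for $h\ge C_1R$
\begin{equation}\label{avg}
|f_R(h+Q)-f_R(h)|\lesssim R^{2-d}S(R),\qquad|f_R(h)-f(h)|\lesssim\frac{M}{w(h)}\Big(\frac Rh\Big)^{1/2}.
\end{equation}

\medskip
{\it Step 3: closing the estimate.} Let $0<\epsilon<1/C_1$ and $L\ge1$. Splitting at $J=L$ gives
\begin{equation}\label{theta}
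\sum_Jw(J)\Omega(J)\lesssim\Theta:=L^{d-1}+ML^{-1/2}.
\end{equation}
Let $h\ge1/\epsilon$ and $R=\lfloor\epsilon h\rfloor$.

Suppose first that $d=3$, so that $w=1$ and $S(R)\lesssim\Theta$. If $h\le h'\le2h$ and $Q$ divides $h'-h$, then (\ref{avg}) gives
$$|f(h')-f(h)|\lesssim\epsilon^{1/2}M+\epsilon^{-1}\Theta.$$
The second differences of $f$ on the integers are at most $2(K(0)-K(x_F))\lesssim1$ in modulus. Hence, for $j\ge h$,
$$|f(j+1)-f(j)|\lesssim1+|f(j+q)-f(j)|\lesssim1+\epsilon^{1/2}M,$$
and the divisibility condition can be dropped.

Suppose now that $d\ge4$. Put $R_i=2^iR$, $h_0=h$ and $h_{i+1}=h_i+C_1R_i$, so that $h_i\ge C_1R_i$. The variable $\xi_{2R_i}$ has the law of an independent sum $\xi_{R_i}+R_i\xi_2$. Thus $f_{R_{i+1}}(h_{i+1})$ is an average of the values of $f_{R_i}$ at $h_{i+1}$ and $h_{i+1}\pm QR_i$. By (\ref{avg}),
$$|f_{R_{i+1}}(h_{i+1})-f_{R_i}(h_i)|\lesssim R_i^{3-d}S(R_i).$$
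Moreover, $f_{R_i}(h_i)\to0$. Indeed, by (\ref{base}), for large $i$ each term $\EE f(h_i+Qj+Q\xi_{R_i})$ is a mixture of averages of $K$ over translated boxes of the full-rank lattice $\ZZ Qx_v+\Lambda_1$, with sides $R_i$ and $\lfloor\sqrt{R_i}\rfloor$. These averages tend to zero because there are no atoms. Summing over $i$, and using $\min(1,J/R)^{d-3}\le w(J)/w(R)$ and (\ref{theta}), we find
$$|f_R(h)|\lesssim\sum_J\min(1,J/R)^{d-3}\,\Omega(J)\lesssim\frac{\Theta}{w(R)}.$$
Together with (\ref{avg}), this gives
\begin{equation}\label{point}
w(h)|f(h)|\lesssim\epsilon^{1/2}M+\epsilon^{3-d}\Theta\qquad\text{for }h\ge1/\epsilon.
\end{equation}

The values $h<1/\epsilon$ contribute $O(\epsilon^{1-d})$ to $M$, by (\ref{apriori}). In both cases we arrive at
$$M\lesssim\epsilon^{1-d}+\epsilon^{1/2}M+\epsilon^{2-d}\big(L^{d-1}+ML^{-1/2}\big).$$
Choose first $\epsilon$ small and then $L$ large. The terms containing $M$ are absorbed on the left, so $M\lesssim1$. This is (i). For (ii), let $T\to\infty$ in (\ref{point}), and use (\ref{apriori}) for $h<1/\epsilon$.
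\end{proof}

For the maximum norm, a second difference of the norm vanishes on a coordinate hyperplane away from the origin. This gives a direct argument with explicit constants.

\begin{lem}[The maximum norm]\label{cube}
Let $d\ge3$ and let $K(s)=f(\|s\|_\infty)$ be a covariance on $\ZZ^d$. Then, for integers $1\le h\le h'$,
$$|f(h')-f(h)|\le\frac{2(f(0)-f(1))}{d-2}\int_h^{h'}x^{2-d}\,dx.$$
\end{lem}
\begin{proof}
Put $\delta=f(0)-f(1)$, $u=\delta_0-\delta_{e_1}$ and $\Lambda=\{0\}\times\ZZ^{d-1}$. Then $\alpha*K$ equals $2\delta$ at the origin and vanishes on the rest of $\Lambda$. Taking $z=je_1$ and $R=j$ in (\ref{pos}) gives
$$|f(j+1)-2f(j)+f(j-1)|\le2\delta j^{1-d}.$$
The first differences of $f$ therefore converge, and their limit is zero because $f$ is bounded. By convexity,
$$|f(h+1)-f(h)|\le2\delta\sum_{j>h}j^{1-d}\le\frac{2\delta\,(h+1/2)^{2-d}}{d-2}\le\frac{2\delta}{d-2}\int_h^{h+1}x^{2-d}\,dx.$$
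Summation completes the proof.
\end{proof}

We can now state the main result. For a variogram $\gamma$, put $\gamma_*=\max_i\gamma(e_i)$.

\begin{thm}[Decay theorem for isotropic random fields]\label{main}
\
\begin{enumerate}
\item[(a)] If $P$ is a zonotope, then $N$ is a variogram, and there are isotropic covariances tending to zero arbitrarily slowly.
\item[(b)] If $P$ is not a zonotope, there are constants $C$ and $q_0$, depending only on $P$, such that every isotropic variogram $\gamma$ on $\ZZ^d$ satisfies, for $s\neq0$,
\begin{align*}
\gamma(s)&\le C\gamma_*\log(1+N(s))&&\text{if }d=3,\\
|\gamma(s)-\pi(s)|&\le C\gamma_*N(s)^{3-d}&&\text{if }d\ge4,
\end{align*}
where $\pi$ is a $q_0\ZZ^d$-periodic function depending on $\gamma$.
\item[(c)] Both rates are attained. For every $P$ with $d\geq3$ there is a constant $b$ such that the function which vanishes at $0$, and elsewhere equals $b+\log N(s)$ if $d=3$, or $b-N(s)^{3-d}$ if $d\ge4$, is a variogram on $\ZZ^d$.
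\end{enumerate}
\end{thm}
\begin{proof}
(a) This part is classical. Here $N(x)=\sum_j|\ip{z_j}{x}|$ is a sum of variograms of Brownian motions. By \cite{Sch}, $e^{-t\gamma}$ is a covariance for every variogram $\gamma$ and $t>0$. Mixtures of the functions $e^{-tN}$ can tend to zero arbitrarily slowly.

\medskip
(b) Let first $K$ be an isotropic covariance on $\ZZ^d$ with $\delta:=\max_i(K(0)-K(e_i))>0$. If $d=3$, apply Lemma \ref{est} to $x\mapsto K(mx)/\delta$ and add over dyadic scales. This gives
$$K(0)-K(s)\lesssim\delta\log(1+N(s))$$
on $m\ZZ^d$, and then on $\ZZ^d$ by the subadditivity of $\sqrt{K(0)-K}$.

If $d\ge4$, decompose $K$ as in Lemma \ref{atoms}. Since $K_0(0)-K_0(e_i)\le\delta$, Lemma \ref{est} gives
\begin{equation}\label{K0}
|K_0(s)|\lesssim\delta(1+|s|)^{3-d}
\end{equation}
for $s\in m\ZZ^d$. We extend this to all $s\in\ZZ^d$. Bounded values of $s$ are covered by $|K_0(s)|\le K_0(0)$. Otherwise write $h=N(s)=\ip{v'}{s}$ for a vertex $v'$, and recall the point $y_{v'}$ from the proof of Lemma \ref{atoms}. The coset $s+(v'^\perp\cap\ZZ^d)$ contains a point $s'$ within $O(1)$ of $hy_{v'}/N(y_{v'})$. Take $\Lambda=v'^\perp\cap m\ZZ^d$ and $R=\lfloor ch\rfloor$, with $c$ small. Then $N(s'+\zeta_R)=h$, and (\ref{pos}) with $u=\delta_0$ gives
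$$|K_0(s)|=|\EE K_0(s'+\zeta_R)|\le\EE K_0(\zeta_R)\lesssim\delta R^{1-d}\sum_{x\in\Lambda,\ |x|\lesssim R}(1+|x|)^{3-d}\lesssim\delta h^{3-d}.$$
So (\ref{K0}) holds everywhere.

For a non-zero isotropic variogram, take $K=e^{-t\gamma}$. Then $\delta\le t\gamma_*$, and $(1-K)/t\to\gamma$ as $t\downarrow0$. This settles the case $d=3$. If $d\ge4$, the periodic functions $(1-K_1)/t$ stay bounded by (\ref{K0}), and any subsequential limit serves as $\pi$.

\medskip
(c) For any norm, $N^{-p}$ is a positive definite distribution on $\RR^d$ if $d\geq4$ and $p=d-3$ \cite[Corollary 4.9]{Kbook}, and also if $d=3$ and $0<p<3$ \cite[Corollary 4.3 and Theorem 6.3]{KKYY}. We transfer this to the lattice with a mollifier that hardly changes the values at lattice points.

There is a radial positive definite $\psi\in C_c^\infty(\RR^d)$ such that
$$\int\psi(y)\,dy=1,\qquad\int|y|^j\psi(y)\,dy=0\quad(j=1,2,3).$$
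Indeed, as $\psi$ varies, these four moments fill a convex cone in $\RR^4$. If the cone missed $(1,0,0,0)$, separation would give a non-zero function $g(y)=\sum_{j=0}^3a_j|y|^j$, with $a_0\le0$, such that $\int g\psi\ge0$ for all radial positive definite $\psi\in C_c^\infty$. Averaging over rotations removes the restriction to radial $\psi$. Then $g$ is positive definite and $|g|\le g(0)\le0$, which is impossible. After rescaling, we may assume that $\psi$ is supported in $\{N\le1/2\}$.

Let $s\in\ZZ^d\setminus\{0\}$, and let $G$ be the face that it exposes. The numbers $\ip{v'}{s}$ are integers for all vertices $v'$, so $N(s+y)=N(s)+H_G(y)$ on the support of $\psi$. Expand $(N(s)+H_G(y))^{-p}$ to third order in $H_G(y)$. The terms of orders $1,2,3$ are homogeneous in $y$, and so they integrate to zero against $\psi$. Hence
$$(N^{-p}*\psi)(s)=N(s)^{-p}+\varepsilon_p(s),\qquad|\varepsilon_p(s)|\lesssim pN(s)^{-p-4}.$$
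Put $\varepsilon_p(0)=0$. Since $p+4\ge d+1$, we have $\|\varepsilon_p\|_1\lesssim p$. Both $N^{-p}*\psi$ and $\|\varepsilon_p\|_1\delta_0-\varepsilon_p$ are covariances on $\ZZ^d$. Their sum equals $N^{-p}$ away from the origin, and its value at the origin is
$$b_p=\int N^{-p}\psi+\|\varepsilon_p\|_1.$$
For $d\ge4$ this is the assertion. For $d=3$ we have $b_p=1+O(p)$ as $p\downarrow0$. Along a subsequence, the variograms $(b_p-N^{-p})/p$ converge to $b+\log N$ away from the origin.
\end{proof}

\begin{rmk}
The periodic term cannot be replaced by a constant in general. For $d\ge3$ and $N=\|\cdot\|_1+2\|\cdot\|_\infty$, the polytope $P$ has triangular faces, while $(-1)^{N(s)}=(-1)^{s_1+\cdots+s_d}$ is an isotropic covariance. For the maximum norm, $\pi$ is constant by Lemma \ref{cube}.
\end{rmk}

\section{Asymptotic behavior of the iso-extremogram and of its estimator}\label{appli}
Let $X=\{X_t(s):s\in\ZZ^d,\ t=0,1,\ldots\}$ be a vector-valued process, stationary in space and time, and let $A,B$ be Borel sets bounded away from zero. We use two conditions.
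\begin{itemize}
\item[\textbf{(I)}] For each $t$, the law of $(X_0(0),X_t(s))$ depends on $s$ only through $N(s)$.
\item[\textbf{(Lim)}] For some $u_n,k_n\to\infty$, the sequence $k_n\PP(X_0(0)\in u_nA',\,X_t(s)\in u_nB')$ converges for all $s,t$ and all $A',B'\in\{A,B\}$. The limits $\lambda_A$ of $k_n\PP(X_0(0)\in u_nA)$ and $\lambda_B$ of $k_n\PP(X_0(0)\in u_nB)$ are positive.
\end{itemize}
For the maximum norm, (I) is the condition of \cite{GG}, imposed for all pairs of sets. The \textbf{extremogram} is
$$\rho_{A,B}(s,t)=\lim_{n\to\infty}\PP\big(X_t(s)\in u_nB\mid X_0(0)\in u_nA\big).$$
For the maximum norm, the \textbf{iso-extremogram} is $\rho^*_{A,B}(h,t)=\rho_{A,B}(he_1,t)$.

\begin{prop}[Decay of isotropic extremograms]\label{ext}
Assume (I) and (Lim).
\begin{enumerate}
\item[(a)] If $d\ge4$ and $P$ is not a zonotope, then $\rho_{A,B}(\cdot,t)$ differs from a periodic function by at most $C\sqrt{\lambda_B/\lambda_A}\,N(s)^{3-d}$. If its averages over the cubes $[-h,h]^d$ tend to zero, then the periodic function vanishes and
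$$\sum_{0<N(s)\le h}\rho_{A,B}(s,t)\le C\sqrt{\lambda_B/\lambda_A}\;h^3.$$
\item[(b)] If $d\ge3$ and $N=\|\cdot\|_\infty$, then for all $t$ and $1\le h\le h'$,
$$|\rho^*_{A,B}(h',t)-\rho^*_{A,B}(h,t)|\le\sqrt{\frac{\lambda_B}{\lambda_A}}\ \frac{2-\rho^*_{A,A}(1,0)-\rho^*_{B,B}(1,0)}{d-2}\int_h^{h'}x^{2-d}\,dx.$$
\end{enumerate}
\end{prop}
\begin{proof}
Consider the two stationary fields
$$s\longmapsto\sqrt{k_n/\lambda_A}\,\1_{\{X_0(s)\in u_nA\}}\pm\sqrt{k_n/\lambda_B}\,\1_{\{X_t(s)\in u_nB\}}.$$
Since $N(-s)=N(s)$, their non-centered second moments converge to
$$K^\pm(s)=\rho_{A,A}(s,0)+\rho_{B,B}(s,0)\pm2\sqrt{\lambda_A/\lambda_B}\,\rho_{A,B}(s,t).$$
These are isotropic covariances with $K^+(0)+K^-(0)=4$. Apply Theorem \ref{main}(b), or Lemma \ref{cube}, to both and subtract. In (a), the periodic function is non-negative because $\rho_{A,B}$ is, so it vanishes if its mean does.
\end{proof}

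For $A=B$ and $t=0$, the sum in (a) is the limiting mean number of other extreme sites within distance $h$ of an extreme site. In this sense, clusters either have positive mean density or have dimension at most three.

From now on we consider purely spatial fields. Independent copies at different times turn them into space-time processes. For a stationary max-stable field with unit Fr\'echet margins, we write $\chi(s)$ for the extremogram with $A=B=(1,\infty)$. Then
\begin{equation}\label{mscov}
\Cov\big(\1_{\{X(0)>u\}},\1_{\{X(s)>u\}}\big)=e^{-2/u}\big(e^{\chi(s)/u}-1\big).
\end{equation}
So ergodicity forces the averages of $\chi$ to tend to zero. Conversely, the field is mixing if $\chi(s)\to0$ \cite{DE}.

\begin{rmk}[Brown--Resnick fields]
The bivariate laws of the Brown--Resnick field with variogram $\gamma$ are parametrized by $\gamma(s)$, and $\chi(s)=2\PP(\mathcal{N}(0,1)>\sqrt{\gamma(s)}/2)$; see \cite{KSH}. Thus (I) holds if and only if $\gamma$ is isotropic. By Theorem \ref{main}, {\it an ergodic Brown--Resnick field satisfying (I) exists if and only if $d\le3$ or $P$ is a zonotope}. If $d=3$ and $P$ is not a zonotope, its extremogram decays at most polynomially fast. For $d\ge4$, the variograms of Theorem \ref{main}(c) show that the first bound in Proposition \ref{ext}(a) has the exact order for every $P$.
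\end{rmk}

The examples just given for $d\geq4$ are not ergodic. To show that the bound $h^3$ is attained as well, we take $N=\|\cdot\|_\infty$ and $d\ge4$ for the rest of the paper. We use the standard passage from random sets to max-stable fields; see \cite{FSS}.

Call a function $\kappa$ on $\ZZ^d\setminus\{0\}$ \textbf{admissible} if there is a shift-invariant measure $\nu$ on the non-empty sets $S\subset\ZZ^d$ such that
$$\nu(0\in S)<\infty,\qquad\kappa(s)=\nu(0\in S,\ s\in S).$$
Admissible functions form a convex cone. Using two-point sets, one sees that it contains all even, non-negative, summable functions. An admissible function on a sublattice stays admissible when it is extended by zero, since $\nu$ can be copied on each coset.

\begin{lem}[Clusters along random flats]\label{flat}
Let $U:\RR^j\to\RR^d$ be a random injective linear map, with $j<d$. Suppose that the measure $\EE\int_{\RR^j}\delta_{Uy}\,dy$ has a locally integrable density $\mathfrak{g}$. Let $Y,Y'$ be independent, with a common bounded and compactly supported density on $\RR^d$. Then $s\mapsto\EE\mathfrak{g}(s+Y-Y')$ is admissible, and $\nu$ can be chosen so that $\nu(S\cap[1,n]^d\ne\emptyset)=O(n^{d-j})$.
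\end{lem}
\begin{proof}
Given $U$, let $\Pi_U$ be the orthogonal projection onto the orthogonal complement of its range. Let $\varphi_U$ be the density of $\Pi_UY$ on that space, and put $\Delta_U=\det(U^TU)^{1/2}$. The functions $\varphi_U$ have uniformly bounded supports and a common upper bound $b$. Integrating the density of $Y-Y'$ along a translate of the range of $U$, we get
$$\EE\mathfrak{g}(s+Y-Y')=\EE\Big[\Delta_U^{-1}\int\varphi_U(z)\varphi_U(z+\Pi_Us)\,dz\Big].$$
This is finite at $s=0$, and $\int\varphi_U^2$ is bounded below by the Cauchy--Schwarz inequality. Hence $\EE\Delta_U^{-1}<\infty$.

Take $(U,z)$ under the measure $b^2\Delta_U^{-1}\PP(dU)\,dz$, put each site $s$ in $S$ independently with probability $\varphi_U(z+\Pi_Us)/b$, and discard the empty set. The resulting measure $\nu$ is shift-invariant and has the required two-point function, and $\nu(0\in S)=b\,\EE\Delta_U^{-1}$. Finally, $S$ can meet $[1,n]^d$ only if $|z|=O(n)$.
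\end{proof}

\begin{thm}[Three-dimensional clusters]\label{flats}
For every $d\ge4$ there is a stationary mixing max-stable field on $\ZZ^d$, with unit Fr\'echet margins, which satisfies (I) for the maximum norm and for which
$$\chi(s)\sim c\,\|s\|_\infty^{3-d}\qquad\text{as }\|s\|_\infty\to\infty,$$
with $c>0$.
\end{thm}
\begin{proof}
Put $G(t)=t^{3-d}/(d-3)$, $g(t)=-G'(t)=t^{2-d}$ and $\eta=1/4$. Let $\tau,\tau_1,\tau_2,\ldots$ be independent, with density $(1-|t|)_+$ and distribution function $\Phi$. Each is a difference of two independent uniform variables. For $s\ne0$, write $h=\|s\|_\infty$, and let $k$ be the number of coordinates with $|s_i|=h$.

\medskip
{\it Step 1: flats.} Let $U:\RR^3\to\RR^d$ have independent rows, uniform on the unit sphere. By Archimedes' theorem, $Uy$ is uniform on the cube $[-|y|,|y|]^d$. (This use of the two-sphere is familiar from the study of sections of the cube \cite{KK}.) Hence
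$$\mathfrak{g}(x)=\int_{\|x\|_\infty}^\infty(2r)^{-d}\,4\pi r^2\,dr$$
is a multiple of $G(\|x\|_\infty)$. Apply Lemma \ref{flat} with $Y-Y'=\eta(\tau_1,\ldots,\tau_d)$. As $2\eta<1$, only the $k$ largest coordinates of $s$ affect the norm. We obtain the admissible function
$$I(s)=\EE\,G\big(h+\eta\max(\tau_1,\ldots,\tau_k)\big).$$
It is not isotropic, because it depends on $k$. Compare it with $\bar G(h)=\EE G(h+\eta\tau)$:
$$\bar G(h)-I(s)=\eta\int g(h+\eta t)\big(\Phi(t)-\Phi(t)^k\big)\,dt=\frac{7\eta}{30}D(s),$$
where
$$D(s)=\EE\Big[g(h+\eta\varsigma)\sum_{j=0}^{k-2}\Phi(\varsigma)^j\Big]$$
and $\varsigma$ has the symmetric density $\frac{30}{7}\Phi(1-\Phi)$. The defect $D$ vanishes for $k=1$, but it is not summable.

\medskip
{\it Step 2: lines.} For $i<j$ and each choice of sign, identify the sublattice $\{s_i=\pm s_j\}$ with $\ZZ^{d-1}$ by deleting the coordinate $j$. Apply Lemma \ref{flat} in dimension $d-1$ to the random line whose direction has $i$-th coordinate one and independent uniform coordinates on $[-1,1]$ elsewhere. Its density is a multiple of $g(|x_i|)\1_{\{|x_l|\le|x_i|\text{ for all }l\}}$. Take $Y-Y'$ with independent coordinates, equal to $\frac34\eta\tau$ in the coordinate $i$ and to $\frac34\eta\tau_l+2\eta(\beta_l-\beta_l')$ in the others. Here $\beta_l,\beta_l'$ are independent and uniform on $\{0,1\}$.

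Since $\frac72\eta<1$, the resulting function vanishes unless $|s_i|=|s_j|=h$. In that case, coordinates with $|s_l|<h$ always satisfy their constraint. Given the noise in the coordinate $i$, each of the other $k-2$ coordinates does so independently with probability $\frac14+\frac12\Phi(\tau)$, after a change of the sign of $\tau$ if $s_i<0$. Adding over all these sublattices, we obtain the admissible function
$$J(s)=\binom k2\EE\Big[g\big(h+\tfrac34\eta\tau\big)\big(\tfrac14+\tfrac12\Phi(\tau)\big)^{k-2}\Big].$$

\medskip
{\it Step 3: the remainder.} From $1-\Phi(t)=(1-t)^2/2$ on $[0,1]$, one computes
$$\EE\varsigma^2=\frac6{49},\qquad\EE[\varsigma\Phi(\varsigma)]=\frac{71}{784},\qquad\EE\tau^2=\frac16,\qquad\EE[\tau\Phi(\tau)]=\frac7{60}.$$
Also, $\EE\Phi(\varsigma)=1/2$, and $\Phi(\tau)$ is uniform on $[0,1]$. Taylor's formula gives, as $h\to\infty$,
\begin{align*}
D(s)-J(s)&\sim\frac{\eta^2}{2}\Big(\frac6{49}-\frac3{32}\Big)g''(h)&&\text{if }k=2,\\
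D(s)-J(s)&\sim\eta\Big(\frac{21}{160}-\frac{71}{784}\Big)|g'(h)|&&\text{if }k=3,
\end{align*}
and both constants are positive. If $k\ge4$, then
$$\lim_{h\to\infty}\frac{D(s)}{g(h)}\ge1+\frac12+\frac14,\qquad\lim_{h\to\infty}\frac{J(s)}{g(h)}=k\Big[\Big(\frac34\Big)^{k-1}-\Big(\frac14\Big)^{k-1}\Big]\le\frac{27}{16}<\frac74.$$
If $k=1$, then $D=J=0$. Thus $D-J\ge0$ as soon as $h$ exceeds some $h_0$.

There are $O(h^{d-k})$ points with given $h$ and $k$. At these points, $D-J$ is $O(h^{-d})$ for $k=2$, $O(h^{1-d})$ for $k=3$ and $O(h^{2-d})$ for $k\ge4$. So each level $h$ contributes $O(h^{-2})$, and $D-J$ is summable. For large $C$, the function
$$\kappa(s):=\bar G(h)+C\1_{\{h\le h_0\}}=I(s)+\frac{7\eta}{30}J(s)+\Big[\frac{7\eta}{30}(D(s)-J(s))+C\1_{\{h\le h_0\}}\Big]$$
is therefore a sum of three admissible functions. It is isotropic, and $\kappa(s)\sim G(h)$.

\medskip
{\it Step 4: the field.} Let $\nu$ be the sum of the three corresponding measures. Let $(\Gamma_i,S_i)$ be a Poisson process with intensity $x^{-2}dx\,\nu(dS)/\nu(0\in S)$, $x>0$, and put
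$$X(s)=\max\{\Gamma_i:s\in S_i\}.$$
This field is stationary and max-stable, and for $s\neq0$
$$\PP(X(0)\le x,\ X(s)\le y)=\exp\Big(-\frac1x-\frac1y+\frac{\chi(s)}{\max(x,y)}\Big),\qquad\chi(s)=\frac{\kappa(s)}{\nu(0\in S)}.$$
Hence (I) holds, $\chi$ has the stated order, and $X$ is mixing.
\end{proof}

We finish with the statistical consequences. The first one identifies exactly the levels at which exceedance probabilities can be estimated by their empirical frequencies under (I) and ergodicity alone.

\begin{prop}[Sharp law of large numbers]\label{lln}
Let $X$ be a stationary ergodic field satisfying (I), and let $A_n$ be Borel sets with $v_n=\PP(X(0)\in A_n)>0$. Let $\widehat v_n$ be the proportion of sites $s\in[1,n]^d$ with $X(s)\in A_n$. Then
$$\EE\Big(\frac{\widehat v_n}{v_n}-1\Big)^2\le\frac{C}{n^{d-3}v_n},$$
where $C$ depends only on $d$. For the field of Theorem \ref{flats} and $A_n=(u_n,\infty)$ with $u_n\to\infty$, the ratio $\widehat v_n/v_n$ tends to one in probability if and only if $n^{d-3}v_n\to\infty$.
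\end{prop}
\begin{proof}
The field $\1_{\{X(s)\in A_n\}}$ has a covariance $f(\|s\|_\infty)$ with $f(0)\le v_n$ and $f(0)-f(1)\le v_n$. By Lemma \ref{cube}, $f$ has a limit at infinity, and this limit is zero by ergodicity. So $|f(h)|\lesssim v_nh^{3-d}$, and summation gives the bound.

For the converse, pass to a subsequence along which $n^{d-3}/u_n$ is bounded, and note that $v_n\sim1/u_n$. By Lemma \ref{flat}, with probability bounded below, no set $S_i$ coming from Step 1 and having $\Gamma_i>u_n$ meets $[1,n]^d$. Let $\lambda>0$ be the share of Step 1 in $\nu(0\in S)$. The other Poisson points are independent of this event, and they produce on average at most $(1-\lambda)n^d/u_n$ exceedances. By Markov's inequality, $\PP(\widehat v_n\le(1-\lambda/2)/u_n)$ stays bounded away from zero.
\end{proof}

Consider now the spatial version of the estimator of \cite{GG}. Divide $[1,n]^d$ into $m^d$ blocks of side $r=r_n$, where $m=\lfloor n/r\rfloor$. Their centers $c_j$ form a grid of mesh $r$. Let $M_h(x)$ be the proportion of the sites $s$ with $\|s-x\|_\infty=h$ at which $X(s)>u_n$, and put
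$$\widehat\rho_n(h)=\frac{\sum_j\1_{\{X(c_j)>u_n\}}M_h(c_j)}{\sum_j\1_{\{X(c_j)>u_n\}}},\qquad\rho_n(h)=\PP\big(X(he_1)>u_n\mid X(0)>u_n\big).$$

\begin{prop}[CLT without a mixing assumption]\label{clt}
Let $X$ be a stationary ergodic max-stable field with unit Fr\'echet margins which satisfies (I), and put $v_n=\PP(X(0)>u_n)$. Suppose that
$$u_n\to\infty,\qquad m^dv_n\to\infty,\qquad n^3=o(r^d).$$
Then, for every $L\in\NN$,
$$\sqrt{m^dv_n}\,\big(\widehat\rho_n(h)-\rho_n(h)\big)_{1\le h\le L}\overset{\mathcal{D}}{\longrightarrow}\mathcal{N}(0,\Sigma),$$
where $\Sigma_{hh'}=\lim_n\Cov\big(M_h(0),M_{h'}(0)\mid X(0)>u_n\big)$.
\end{prop}
\begin{proof}
The limits defining $\Sigma$ exist by max-stability. Fix $\mathbf{t}\in\RR^L$; constants may now depend on $\mathbf{t}$ and $L$. Put
$$W_j=(m^dv_n)^{-1/2}\,\1_{\{X(c_j)>u_n\}}\sum_{h=1}^Lt_h\big(M_h(c_j)-\rho_n(h)\big).$$
These variables are centered by (I), they tend to zero uniformly, and $\sum_j\Var W_j\to\mathbf{t}^T\Sigma\mathbf{t}$. Hence $\prod_j\EE e^{\im W_j}\to\exp(-\mathbf{t}^T\Sigma\mathbf{t}/2)$. Order the blocks lexicographically. By telescoping, this product differs from $\EE e^{\im\sum_jW_j}$ by at most
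$$T_n=\sum_j\Big|\Cov\Big(e^{\im W_j},\,e^{\im\sum_{l>j}W_l}\Big)\Big|,$$
which is the dependence coefficient of \cite{GG} for these variables. We bound it in the manner of Newman's inequality \cite{New}.

Write $X$ as the pointwise maximum of a Poisson process of functions $\phi$ with intensity $\mu$. Then $\mu(\phi(s)>u,\ \phi(s')>u)=\chi(s-s')/u$. Let $D_\phi$ denote the change caused by adding the point $\phi$. The covariance identity \cite[Theorem 20.2]{LP} implies that
$$|\Cov(F_1,F_2)|\le\int\|D_\phi F_1\|_\infty\|D_\phi F_2\|_\infty\,\mu(d\phi)$$
for bounded functionals with $\EE\int|D_\phi F_i|^2\mu(d\phi)<\infty$. Here
$$|D_\phi W_j|\lesssim(m^dv_n)^{-1/2}\sum_{\|s-c_j\|_\infty\le L}\1_{\{\phi(s)>u_n\}}.$$
By ergodicity and Proposition \ref{ext}(a), $\chi(s)\lesssim\|s\|_\infty^{3-d}$. Since $r\to\infty$ and $u_nv_n\to1$, it follows that
$$T_n\lesssim\frac1{m^d}\sum_{j\ne l}\|c_j-c_l\|_\infty^{3-d}\lesssim m^3r^{3-d}\le\frac{n^3}{r^d}\longrightarrow0.$$
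By (\ref{mscov}), the denominator of $\widehat\rho_n(h)$ has variance $O(m^dv_n)$, so its ratio to $m^dv_n$ tends to one in probability. Slutsky's lemma and the Cram\'er--Wold device complete the proof.
\end{proof}

\begin{rmk}
For the field of Theorem \ref{flats}, formula (\ref{mscov}) shows that the variance of the denominator exceeds its value under independence by a relative amount of exact order $n^3/r^d$, as $m,r,u_n\to\infty$. So the condition $n^3=o(r^d)$ is exactly what is needed for the block centers to have the variance of an independent sample, for every field covered by Proposition \ref{clt}.
\end{rmk}

\begin{thebibliography}{99}

\bibitem{BK} S. Buhl and C. Kl\"uppelberg. Limit theory for the empirical extremogram of random fields. {\it Stochastic Process. Appl.}, 128:2060--2082, 2018.

\bibitem{CDG} Y. B. Cho, R. A. Davis and S. Ghosh. Asymptotic properties of the empirical spatial extremogram. {\it Scand. J. Stat.}, 43:757--773, 2016.

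\bibitem{DM} R. A. Davis and T. Mikosch. The extremogram: a correlogram for extreme events. {\it Bernoulli}, 15:977--1009, 2009.

\bibitem{DE} C. Dombry and F. Eyi-Minko. Strong mixing properties of max-infinitely divisible random fields. {\it Stochastic Process. Appl.}, 122:3790--3811, 2012.

\bibitem{DR} H. Drees and H. Rootz\'en. Limit theorems for empirical processes of cluster functionals. {\it Ann. Statist.}, 38:2145--2186, 2010.

\bibitem{FSS} U.-R. Fiebig, K. Strokorb and M. Schlather. The realization problem for tail correlation functions. {\it Extremes}, 20:121--168, 2017.

\bibitem{GG} J. G. G\'omez-Garc\'ia. A dependent Lindeberg central limit theorem for cluster functionals on stationary random fields. arXiv:2003.03280, 2020.

\bibitem{KSH} Z. Kabluchko, M. Schlather and L. de Haan. Stationary max-stable fields associated to negative definite functions. {\it Ann. Probab.}, 37:2042--2065, 2009.

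\bibitem{KKYY} N. J. Kalton, A. Koldobsky, V. Yaskin and M. Yaskina. The geometry of $L_0$. {\it Canad. J. Math.}, 59:1029--1049, 2007.

\bibitem{K98} A. Koldobsky. Second derivative test for intersection bodies. {\it Adv. Math.}, 136:15--25, 1998.

\bibitem{K99} A. Koldobsky. Positive definite distributions and subspaces of $L_{-p}$ with applications to stable processes. {\it Canad. Math. Bull.}, 42:344--353, 1999.

\bibitem{Kbook} A. Koldobsky. {\it Fourier Analysis in Convex Geometry}. American Mathematical Society, 2005.

\bibitem{K11} A. Koldobsky. Positive definite functions and multidimensional versions of random variables. arXiv:0903.1433, 2009.

\bibitem{KL} A. Koldobsky and Y. Lonke. A short proof of Schoenberg's conjecture on positive definite functions. {\it Bull. London Math. Soc.}, 31:693--699, 1999.

\bibitem{KK} H. K\"onig and A. Koldobsky. On the maximal measure of sections of the $n$-cube. {\it Contemp. Math.}, 599:123--155, 2013.

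\bibitem{LP} G. Last and M. Penrose. {\it Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{Mis} J. Misiewicz. Positive definite functions on $\ell_\infty$. {\it Statist. Probab. Lett.}, 8:255--260, 1989.

\bibitem{New} C. M. Newman. Normal fluctuations and the FKG inequalities. {\it Comm. Math. Phys.}, 74:119--128, 1980.

\bibitem{Schn} R. Schneider. {\it Convex Bodies: The Brunn--Minkowski Theory}. Second edition, Cambridge University Press, 2014.

\bibitem{Sch} I. J. Schoenberg. Metric spaces and positive definite functions. {\it Trans. Amer. Math. Soc.}, 44:522--536, 1938.

\end{thebibliography}

\end{document}
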